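# Prescriptive PCA versus Deterministic Autoencoders: A Tight $\sqrt{k}$ Gap in the Worst Case over Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the prescriptive PCA of He and Mak can be improved by replacing its linear projection with a continuous encoder and a deterministic decoder. We consider two-stage linear programs with complete recourse and a random right-hand side. The criterion is the error in expected recourse cost, in the worst case over all distributions with a given covariance and over all means and first-stage decisions. We prove that $k$ nonlinear features beat the best $2k$ linear factors by a factor of at most $74\sqrt k$, whatever the size of the program. A transshipment problem on a one-way line attains this order. For transshipment among $n$ nodes with symmetric costs and a common shortage penalty, the gain is $O(\sqrt{\log n})$ and can be $\Omega(\sqrt{\log n/\log\log n})$. The main tool is a dimension-free theorem of Borsuk–Ulam type: every continuous encoder is constant on the support of a costly distribution with bounded covariance. The $\sqrt k$ limit fails for randomized decoders.

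## 1 Introduction

Before a stochastic program is solved, its uncertain parameters are often compressed to a few factors. He and Mak [1] argue that the factors should be chosen for their effect on the recourse cost, and not for the variance they explain. Their prescriptive PCA (PPCA) uses only the covariance of the data, serves all first-stage decisions at once, and is linear.

The natural way to improve it is to give up linearity. An autoencoder maps each scenario continuously to $k$ features and passes a reconstructed scenario to the optimizer. The reconstruction does not have to be accurate in each scenario, since only the *expected* cost matters and errors may cancel. One might therefore expect gains that grow with the dimension of the data.

We determine the possible gain when, as in PPCA, the guarantee must hold for every distribution with the given covariance and for every first stage.

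First, we show that any continuous encoder with $k$ features, followed by any deterministic decoder, incurs at least $1/(74\sqrt k)$ times the error of the best linear map of rank $2k$ (Theorem 2). If the dual feasible region is centrally symmetric, rank $k$ suffices. The bounds also hold for the suboptimality of the prescribed decision.

Second, for a symmetric dual region described by $J$ pairs of inequalities, we bound the gain over rank $2k$ by $O(\sqrt{\log 2J})$ (Theorem 3). This covers the transshipment model in the synthetic experiments of [1].

Third, we construct instances that attain both orders (Theorem 4). We also show that a randomized decoder can gain an unbounded factor with a single feature (Proposition 6).

Our benchmark is the best linear map, which may be an oblique projection. We make no claim about computing it.

### 1.1 Related Literature

*Dimensionality Reduction and Optimization.* Directed PCA [2] and PPCA [1] adapt linear factors to a downstream problem. Cheng et al. [3] and Jiang et al. [4] use linear reductions to shrink moment-based robust models. Nonlinear autoencoders have provable advantages for particular data distributions [5]. We know of no earlier bound on their advantage for worst-case expected recourse cost.

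*Nonlinear Widths.* The closest results concern pointwise reconstruction. DeVore, Howard and Micchelli [6] use the Borsuk–Ulam theorem to bound the error of continuous encoders from below by Bernstein widths. Square-root comparisons between such widths and linear approximation in Hilbert settings go back to Pukhov [7]; see [8, 9] for recent results. These arguments produce two points with the same code, which is too little for our criterion. In the $d$-dimensional examples of Section 3, an antipodal pair with bounded covariance certifies an error of $O(1)$, while the optimal error has order $\sqrt{d/k}$. We borrow the 2-summing norm and a triangular determinant argument from this literature [10, 8]. The thresholding map in our examples is also classical [11, 12].

*Large Fibers of Continuous Maps.* The topological Tverberg theorem [13] and Gromov's waist theorem [14] find one fiber that is large in a combinatorial or a Gaussian sense. Our Theorem 1 finds a fiber that is large for an arbitrary seminorm under a covariance constraint. Proposition 3 adapts Gromov's binary-tree argument, as presented by Klartag [15]. The dimension-free step, Proposition 5, uses covers in the spirit of Ostrand [16].

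## 2 Nonlinear Dimensionality Reduction for Stochastic Optimization

As in [1], consider

$$\min_{\mathbf x\in\mathbf X}\ \mathbf c^T\mathbf x+\mathbb E\,h(\tilde z-\mathbf D^T\mathbf x),\qquad h(z)=\min\{\mathbf b^T\mathbf y:\mathbf A\mathbf y\ge z\},$$

where the entries of $\mathbf y$ may be free or nonnegative. We assume that $h$ is finite on $\mathbb R^n$. By duality, $h(z)=\max_{w\in P}w^Tz$ for a nonempty polytope $P$, and every such polytope in $\mathbb R^n_+$ arises in this way. In particular, $h$ is Lipschitz and subadditive.

Write $\tilde z-\mathbf D^T\mathbf x=\mu+z$, where $\mu$ is deterministic and $z$ has mean zero and covariance $\Sigma$. We denote the latter by $z\sim(0,\Sigma)$.

For $k\ge1$, a *reduction with $k$ features* is a map $F=g\circ f$, where $f:\mathbb R^n\to\mathbb R^k$ is continuous and $g:\mathbb R^k\to\mathbb R^n$ is measurable. Both maps may depend on $P$ and $\Sigma$. Put

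$$\Delta_z(\mu)=\mathbb E\,h(\mu+z)-\mathbb E\,h(\mu+F(z)),$$

$$L(F)=\sup_{z\sim(0,\Sigma)}\sup_\mu|\Delta_z(\mu)|,\qquad R(F)=\sup_{z\sim(0,\Sigma)}\sup_{\mu_0,\mu_1}\big[\Delta_z(\mu_0)-\Delta_z(\mu_1)\big].$$

The suprema range over laws for which the expectations exist. Thus $L$ is the worst case of the loss in [1], and $R\le2L$.

The quantity $R$ is the worst suboptimality, over all first stages, of a decision that is optimal for the reduced data. Indeed, such a decision, with shift $\mu_0$, loses at most $\Delta_z(\mu_0)-\Delta_z(\mu_1)$ against a decision with shift $\mu_1$. This loss is approached when $\mathbf X=\{0,1\}$ and $\mathbf c$ makes the reduced model barely prefer $\mu_0$.

Factor $\Sigma=BB^T$ with $B\in\mathbb R^{n\times d}$ of rank $d$, and let $B^+$ be the pseudoinverse. We write $|\cdot|$ for the Euclidean norm and $\Pi_N$ for the orthogonal projection onto $N$.

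A random vector $\xi\in\mathbb R^d$ is *admissible* if $\mathbb E\xi=0$ and $S=\mathbb E\xi\xi^T\preceq I$. For $p\in(0,1)$, its *completion* $z_p$ equals $B\xi$ with probability $1-p$ and $B\zeta$ with probability $p$. Here $\zeta$ is finitely supported and centered, with covariance $(I-(1-p)S)/p$. Then $z_p\sim(0,\Sigma)$.

### 2.1 The Linear Benchmark

Let $\rho_k$ be the infimum of $L(T)$ over linear maps $T$ of rank at most $k$. For a subspace $N\subseteq\mathbb R^d$ and a covariance matrix $\Sigma_e$, set

$$\phi(N)=\sup\{\mathbb E\,h(B\xi):\xi\in N\text{ admissible}\},\qquad h^*(\Sigma_e)=\sup_{z\sim(0,\Sigma_e)}\mathbb E\,h(z).$$

Subadditivity gives the bound of [1, Proposition 2]:

$$|\Delta_z(\mu)|\le\max\{\mathbb E\,h(z-F(z)),\ \mathbb E\,h(F(z)-z)\}.\tag{1}$$

**Proposition 1.** *We have*

$$\rho_k=\inf_{\operatorname{codim}N\le k}\phi(N)=\inf\{h^*(\Sigma-\Sigma_1):0\preceq\Sigma_1\preceq\Sigma,\ \operatorname{rank}\Sigma_1\le k\}.$$

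*Proof.* For $T=B(I-\Pi_N)B^+$, inequality (1) gives $L(T)\le\phi(N)$. Conversely, given $T$, take an admissible $\xi$ in $N=\ker TB$. Then $\Delta_{z_p}(0)=\mathbb E\,h(B\xi)+O(\sqrt p)$, so $L(T)\ge\phi(N)$.

By Jensen's inequality, adding independent centered noise cannot decrease $\mathbb E\,h$. Hence $h^*$ is monotone and $\phi(N)=h^*(B\Pi_NB^T)$. Every feasible $\Sigma_1$ equals $BCB^T$ with $0\preceq C\preceq I$ and $\operatorname{rank}C\le k$. Since $I-C\succeq\Pi_{\ker C}$, with equality for projections, the second identity follows. ∎

Thus $\rho_k$ is the global optimum of the unregularized PPCA problem in [1], with the exact moment bound in place of its semidefinite relaxation.

### 2.2 Blind Spots

A linear map fails on distributions in its kernel. The nonlinear counterpart is a *blind spot* of a map on $\mathbb R^d$: a finitely supported admissible vector on whose support the map is constant.

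**Proposition 2.** *If $\xi$ is a blind spot of $f\circ B$, then $R(g\circ f)\ge\mathbb E\,h(B\xi)$ for every decoder $g$.*

*Proof.* Let $y$ be the constant value of $F(B\xi)$. Choose a vertex $w$ of $P$ with $w^Ty=h(y)$, and a direction $u$ in which $w$ is the unique maximizer. Let $\mu_0=-y$. Let $\mu_1$ be so large a multiple of $u$ that $h(\mu_1+x)=w^T(\mu_1+x)$ for $x=y$ and for every value $x$ of $B\xi$.

The function $\psi(x)=h(\mu_0+x)-h(\mu_1+x)$ is bounded, and

$$\mathbb E\,\psi(B\xi)-\psi(y)=\mathbb E\,h(B\xi-y)+h(y)\ge\mathbb E\,h(B\xi).$$

By boundedness, $\Delta_{z_p}(\mu_0)-\Delta_{z_p}(\mu_1)=\mathbb E[\psi(z_p)-\psi(F(z_p))]$ tends to the left-hand side as $p\to0$. ∎

### 2.3 A Dimension-Free Lower Bound

Let $\|\cdot\|$ be any seminorm on $\mathbb R^d$. Define $\pi(\{0\})=0$ and

$$\pi(N)=\inf\{\sqrt{\operatorname{tr}M}:M\succ0\text{ on }N,\ \|x\|^2\le x^TMx\text{ for all }x\in N\},\qquad \pi_k=\inf_{\operatorname{codim}N\le k}\pi(N).$$

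This is Pietsch's 2-summing norm, but we need only two elementary facts. First, $\mathbb E\|\xi\|\le\pi(N)$ for admissible $\xi\in N$. Second,

$$\pi(N_1\oplus N_2)\le\pi(N_1)+\pi(N_2)\quad\text{if }N_1\perp N_2.\tag{2}$$

To see (2), take feasible $M_i$ with traces $a_i^2$. By Cauchy–Schwarz, $(a_1+a_2)(M_1/a_1\oplus M_2/a_2)$ is feasible for the sum, and its trace is $(a_1+a_2)^2$.

Fix a continuous map $e:\mathbb R^d\to\mathbb R^k$, and let

$$\beta=\sup\{\mathbb E\|\xi\|:\xi\text{ is a blind spot of }e\}.$$

We bound $\beta$ from below using two kinds of blind spots. The first kind is a martingale.

**Proposition 3.** *Let $1\le q<m$. Every continuous map $\mathbb R^m\to\mathbb R^q$ has a blind spot $\xi$ with $\operatorname{tr}\mathbb E\xi\xi^T=m-q$ and $\mathbb E\exp(v^T\xi)\le\exp(|v|^2/2)$ for all $v$.*

The proof is in Appendix A.1. This result controls what a linear map can gain from additional factors.

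**Proposition 4.** *For $m>k$, we have $\pi_k\le\pi_m+(\sqrt m+1)\beta$.*

*Proof.* Let $N$ have codimension $m'\le m$. We show that $\pi_k\le\pi(N)+(\sqrt m+1)\beta$. This is trivial if $m'\le k$, so let $r=m'-k-1\ge0$.

We first find an $r$-dimensional subspace $V\subseteq N^\perp$ with $\pi(V)\le\sqrt m\,\beta$. For $r=0$ take $V=\{0\}$. Otherwise apply Proposition 3 to $x\mapsto(e(x),\|x\|)$ on $N^\perp$. The resulting $\xi$ has constant seminorm, which is at most $\beta$. Its covariance $S$ has eigenvalues $1\ge s_1\ge\dots\ge s_{m'}\ge0$ with sum $r$. Hence $s_r>0$ and

$$\sum_{i\le r}\frac1{s_i}\le r+\frac1{s_r}\sum_{i\le r}(1-s_i)=r+\frac1{s_r}\sum_{i>r}s_i\le m'.$$

Let $V$ be spanned by the first $r$ eigenvectors. For $x\in V$, choose $w$ with $w^Tx=\|x\|$ and $|w^Ty|\le\|y\|$ for all $y$. Then $w^TSw=\mathbb E(w^T\xi)^2\le\beta^2$. In eigencoordinates, Cauchy–Schwarz gives $\|x\|^2\le\beta^2\sum_{i\le r}x_i^2/s_i$. Thus $\pi(V)\le\sqrt m\,\beta$.

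The space $(N\oplus V)^\perp$ has dimension $k+1$. By the Borsuk–Ulam theorem it contains a unit vector $x$ with $e(x)=e(-x)$. The uniform law on $\pm x$ is a blind spot, so $\|x\|\le\beta$. Now apply (2) to $N\oplus V\oplus\mathbb Rx$, which has codimension $k$. ∎

Taking $m=d$ would lose a factor $\sqrt d$. Subgaussian blind spots cannot avoid a loss that grows with $d$: for the maximum norm their expected norm is $O(\sqrt{\log d})$, while $\pi_k$ has order $\sqrt d$ for $k\le d/2$. The second kind of blind spot consists of antipodal pairs that may be very long and that all share one code. It yields the following bound, proved in Appendix A.2.

**Proposition 5.** *We have $\pi_{6k}^2\le\sqrt{40k}\;\pi_k\,\beta$.*

**Theorem 1.** *For every seminorm on $\mathbb R^d$ and every continuous $e:\mathbb R^d\to\mathbb R^k$,*

$$\beta\ge\frac{\pi_k}{13\sqrt k}.$$

*Proof.* Suppose that $13\sqrt k\,\beta<\pi_k$. Proposition 5 gives $\pi_{6k}<0.70\,\pi_k$. Also $(\sqrt{6k}+1)\beta<0.27\,\pi_k$. This contradicts Proposition 4 with $m=6k$. ∎

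From now on, take $\|x\|=\frac12[h(Bx)+h(-Bx)]$.

**Theorem 2.** *Every reduction $F$ with $k$ features satisfies*

$$2L(F)\ge R(F)\ge\frac{\rho_{2k}}{37\sqrt k}.$$

*If $P$ is centrally symmetric, then also $R(F)\ge\rho_k/(13\sqrt k)$.*

*Proof.* For centered $\xi$, Jensen's inequality gives $\mathbb E\,h(-B\xi)\ge0$, so $\mathbb E\,h(B\xi)\le2\,\mathbb E\|\xi\|$. By Proposition 1, $\rho_{2k}\le2\pi_{2k}$.

Apply Theorem 1 to $e(x)=(f(Bx),f(-Bx))\in\mathbb R^{2k}$. If $\xi$ is a blind spot of $e$, then both $\xi$ and $-\xi$ are blind spots of $f\circ B$. Averaging Proposition 2 over the two gives $R(F)\ge\mathbb E\|\xi\|$. Therefore

$$R(F)\ge\frac{\pi_{2k}}{13\sqrt{2k}}\ge\frac{\rho_{2k}}{37\sqrt k}.$$

If $P$ is symmetric about $w_0$, then $h(Bx)=w_0^TBx+\|x\|$. Hence $\mathbb E\,h(B\xi)=\mathbb E\|\xi\|$ for centered $\xi$, and $\rho_k\le\pi_k$. Apply Theorem 1 to $e=f\circ B$ and use Proposition 2. ∎

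### 2.4 A Logarithmic Bound for Symmetric Recourse

For symmetric dual regions of moderate size, the gain stays small even when $k$ is large. The proof combines Proposition 3 with the usual duality between type and cotype.

**Theorem 3.** *Suppose that $P=w_0+P_0$, where $P_0=\{u\in U:|a_i^Tu|\le1,\ i=1,\dots,J\}$ and $U$ is a subspace. Every reduction $F$ with $k$ features satisfies*

$$2L(F)\ge R(F)\ge\frac{\rho_{2k}}{3\sqrt{2\ln(2J)}}.$$

*Proof.* If $d\le2k$, then $\rho_{2k}=0$. Otherwise apply Proposition 3 to $x\mapsto(f(Bx),\|x\|)$. The resulting $\xi$ has constant seminorm $\gamma$, and $\gamma\le R(F)$ by Proposition 2.

Its covariance satisfies $\operatorname{tr}(I-S)=k+1\le\frac23(2k+1)$, so at most $2k$ eigenvalues are below $1/3$. Let $N$ be spanned by the other eigenvectors. Let $C$ act as $S^{-1}$ on $N$ and as zero on $N^\perp$.

Take an admissible $\eta\in N$. Choose $u(\eta)\in P_0$ with $u(\eta)^TB\eta=\|\eta\|$, and put $H=\mathbb E[u(\eta)\eta^T]$. The columns of $H$ lie in $U$, and $HCS=H\Pi_N=H$. Moreover $|H^Ta_i|\le1$, because $|a_i^THx|\le\mathbb E|\eta^Tx|\le|x|$.

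Each $a_i^THC\xi$ is therefore a linear form in $\xi$ with coefficient norm at most $3$. Since $\|x\|=\max_{u\in P_0}u^TBx$, the subgaussian maximal inequality gives

$$\mathbb E\|\eta\|=\operatorname{tr}(B^TH)=\mathbb E[(HC\xi)^TB\xi]\le\gamma\,\mathbb E\max_i|a_i^THC\xi|\le3\gamma\sqrt{2\ln(2J)}.$$

This bounds $\phi(N)$, and hence $\rho_{2k}$. ∎

## 3 Transshipment and Matching Examples

### 3.1 Problem Setting

In the transshipment model of [1], moving one unit from node $i$ to node $j$ costs $c_{ij}\ge0$. Suppose that one unit of unmet demand costs $p$ at every node. The dual region is

$$P=\{w\in[0,p]^n:\ w_j-w_i\le c_{ij}\text{ for all }i,j\}.$$

If $c_{ij}=c_{ji}$, then $P$ is symmetric about $\frac p2\mathbf 1$, with $2J\le n(n+1)$. For every covariance matrix and every $k$, Theorem 3 gives

$$L(F)\ge\frac{\rho_{2k}}{12\sqrt{\ln(n+1)}}.\tag{3}$$

### 3.2 Instance Construction

We give three pairs $(P,B)$, with $\Sigma=BB^T$, such that for some $\alpha>0$,

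$$\|x\|\ge\alpha\|x\|_\infty\quad\text{and}\quad h(Bx)\le2\alpha\|x\|_\infty\qquad\text{for all }x\in\mathbb R^d.\tag{4}$$

*(a) Cross-polytope.* Let $P=\{\frac12(\mathbf 1+u,\mathbf 1-u):\|u\|_1\le1\}$ and $Bx=(x,-x)$. Then $h(Bx)=\|x\|_\infty$, so (4) holds with $\alpha=1$. The region is symmetric, with $2J=2^d$.

*(b) One-way line.* Take $n=d$ nodes and $p=1$. Let $c_{ij}=0$ for $i<j$ and $c_{ij}=1$ for $i>j$. Then $P=\{1\ge w_1\ge\dots\ge w_d\ge0\}$. Put $(Bx)_i=x_i-x_{i-1}$, with $x_0=0$. Then $h(Bx)=\max\{0,x_1,\dots,x_d\}$, so (4) holds with $\alpha=1/2$.

*(c) Metric network.* This is a discrete version of the embedding of a normed space into its transportation cost space, due to Godefroy and Kalton [17].

Divide $\mathbb R$ into $20d^2$ equal intervals covering $[-5d,5d]$, and two tails. Let $G$ be standard Gaussian in $\mathbb R^d$, and let $X_i$ be the conditional mean of $G_i$ given its interval. Then $\mathbb E[G\mid X]=X$ and

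$$\mathbb E(G_i-X_i)^2\le\frac1{16d^2}+\frac{\mathbb EG_i^4}{25d^2}\le\frac1{4d^2}.$$

In particular, $\mathbb EX_i^2\ge3/4$. The nodes are the $n=(20d^2+2)^d$ values of $X$. Costs are $\ell_\infty$ distances, and $p$ is the diameter. Put $(Bx)_v=\Pr(X=v)\,v^Tx$. These entries sum to zero, so

$$h(Bx)=\max_\varphi\mathbb E[\varphi(X)\,x^TX],$$

where $\varphi$ ranges over functions that are 1-Lipschitz for $\ell_\infty$. The choices $\varphi(v)=\pm v_i$ give $h(Bx)\ge\frac34\|x\|_\infty$.

For the upper bound, extend $\varphi$ to a 1-Lipschitz function on $\mathbb R^d$. The derivative of $\tau\mapsto\mathbb E\,\varphi(G+\tau x)$ at zero equals $\mathbb E[\varphi(G)x^TG]$ and is at most $\|x\|_\infty$. Therefore

$$\mathbb E[\varphi(X)x^TX]=\mathbb E[\varphi(X)x^TG]\le\|x\|_\infty+|x|\,(\mathbb E|G-X|^2)^{1/2}\le\tfrac32\|x\|_\infty.$$

So (4) holds with $\alpha=3/4$.

### 3.3 Performance Evaluation

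**Theorem 4.** *Let $d\ge4k$. Each of the instances (a), (b) and (c) has a reduction $F$ with $k$ features and a continuous decoder such that, for every $\ell\le d/2$,*

$$\rho_\ell>0\qquad\text{and}\qquad L(F)\le\frac{6\rho_\ell}{\sqrt k}.$$

*Proof.* Let $N$ have codimension at most $d/2$. Put $\xi=\pm\sqrt d\,\Pi_N\mathbf e_i$, with the sign and the coordinate vector $\mathbf e_i$ chosen uniformly. This vector is admissible and symmetric. By (4),

$$\mathbb E\,h(B\xi)=\mathbb E\|\xi\|\ge\frac{\alpha\operatorname{tr}\Pi_N}{\sqrt d}\ge\frac{\alpha\sqrt d}2.$$

Thus $\rho_\ell\ge\alpha\sqrt d/2$.

Now let $s=\lfloor k/2\rfloor$, and let $\tau(x)$ be the $(s+1)$-st largest of the numbers $|x_i|$. Define $\sigma(x)_i=\operatorname{sign}(x_i)(|x_i|-\tau(x))^+$. The map $\sigma$ is continuous, its values are $s$-sparse, and $\|x-\sigma(x)\|_\infty\le|x|/\sqrt{s+1}$.

Take a $k\times d$ Vandermonde matrix $V$ with distinct nodes. Any $k$ of its columns are independent, so $V$ has a Lipschitz inverse on the image of the $s$-sparse vectors. Extend this inverse to a Lipschitz map $g_0:\mathbb R^k\to\mathbb R^d$.

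Set $f(z)=V\sigma(B^+z)$ and $g=Bg_0$, so that $F(Bx)=B\sigma(x)$. By (1) and (4),

$$L(F)\le2\alpha\sqrt{\frac d{s+1}}\le2\alpha\sqrt{\frac{2d}k}\le\frac{6\rho_\ell}{\sqrt k}.\qquad∎$$

Hence both parts of Theorem 2 have the right order. With $d=4k$, instance (a) shows that Theorem 3 has the right order in $J$. Instance (c) then has $\log n=O(k\log(k+1))$, so (3) is tight up to a factor $O(\sqrt{\log\log n})$. Instance (b) has a gain of order $\sqrt n$, so (3) needs symmetric costs.

## 4 Case Study: Randomized Decoders

Proposition 2 uses the fact that each code is decoded to a single scenario. This assumption cannot be dropped. For a randomized decoder, let the expectation in $\Delta_z$ include the decoder's randomness.

**Proposition 6.** *For $d\ge3$ there is an instance with $\rho_2\ge\frac78\sqrt{d-2}$ on which one continuous feature and a randomized decoder achieve $L\le5$.*

*Proof.* Let $B=I$ and $\delta=1/(8d)$. Let $P=\mathbf 1+P_0$, where $P_0$ is a polytope between the centered Euclidean balls of radii $1-\delta$ and $1$. Every subspace $N$ carries an admissible vector of constant length $\sqrt{\dim N}$, which gives the bound on $\rho_2$.

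Encode $z$ by $|z|$, and decode to $\hat z=|z|\Theta$, with $\Theta$ independent and uniform on the sphere. Then $\hat z\sim(0,I)$ and $|\hat z|=|z|$. For $\mu\ne0$,

$$\Big||\mu+x|-\sqrt{|\mu|^2+|x|^2}\Big|\le\frac{2|\mu^Tx|}{|\mu|}.$$

Thus $\mathbb E|\mu+z|$ and $\mathbb E|\mu+\hat z|$ differ by at most $4$. They agree when $\mu=0$.

A maximizer of $u^Tx$ over $P_0$ lies within $\sqrt{2\delta}$ of $x/|x|$. Hence $h(x)-\mathbf 1^Tx-|x|$ is $\sqrt{2\delta}$-Lipschitz, and it contributes at most $\sqrt{2\delta}\,\mathbb E|z-\hat z|\le1$. The linear term contributes nothing. ∎

## 5 Conclusion

Under a guarantee based on the covariance alone, the largest gain of $k$ continuous features with deterministic decoding over $2k$ linear factors is $\Theta(\sqrt k)$. For transshipment with a common penalty, the gain can be of order $\sqrt n$ with one-way costs, and is $O(\sqrt{\log n})$ with symmetric costs. These bounds do not restrict an encoder that is fitted to a single distribution and evaluated only on it.

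Three questions remain open. First, we do not know whether $\rho_{2k}$ can be replaced by $\rho_k$ in Theorem 2 for asymmetric dual regions. Second, a factor $\sqrt{\log\log n}$ separates our bounds for symmetric networks. Third, Proposition 6 leaves the exact power of randomized decoders undetermined.

## Appendix A: Proofs

Both proofs use a standard parity principle. For closed manifolds, see [15, Theorem 2.1].

**Lemma 1.** *Let a finite group $\mathcal G$ act freely and smoothly on a compact manifold $\mathcal X$, possibly with boundary, and linearly on a vector space $\mathcal V$ of the same dimension. Let $\Phi_0,\Phi_1:\mathcal X\to\mathcal V$ be continuous and equivariant. Suppose that $\Phi_0$ is smooth, and that its zeros are regular and form one orbit. Suppose also that no convex combination of $\Phi_0$ and $\Phi_1$ has a zero on $\partial\mathcal X$. Then $\Phi_1$ has a zero.*

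*Proof.* Both maps define sections of the vector bundle $(\mathcal X\times\mathcal V)/\mathcal G$ over $\mathcal X/\mathcal G$. Suppose that $\Phi_1$ has no zero. By approximation we may take it to be smooth. Perturb the linear homotopy, away from the boundary of $(\mathcal X/\mathcal G)\times[0,1]$, so that it is transverse to the zero section. Its zero set is then a compact one-dimensional manifold with exactly one boundary point, which is impossible. ∎

### A.1 Proof of Proposition 3

Call the map $e$, and put $r=m-q$. Regard $\mathbb R^j$ as the span of the first $j$ coordinate vectors.

A *configuration* assigns a unit vector $x_\sigma\in\mathbb R^{q+j}$ to each string $\sigma\in\{\pm1\}^{j-1}$, for $j=1,\dots,r$. We require $x_\sigma$ to be orthogonal to the $j-1$ vectors assigned to the proper prefixes of $\sigma$. Given those vectors, $x_\sigma$ ranges over a $q$-sphere. The configurations therefore form a closed manifold $\mathcal X$ of dimension $q(2^r-1)$.

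The *leaves* of a configuration are

$$\xi_\varepsilon=\sum_{j=1}^r\varepsilon_j\,x_{\varepsilon_1\dots\varepsilon_{j-1}},\qquad\varepsilon\in\{\pm1\}^r.$$

They determine the configuration, since $2x_\sigma$ is the difference between the averages of the leaves below the two children of $\sigma$. They are distinct, since two leaves that separate at $\sigma$ have inner products $1$ and $-1$ with $x_\sigma$.

The automorphism group $\mathcal G$ of the rooted binary tree permutes the leaves. This permutes the $x_\sigma$ within levels, up to sign, and preserves ancestry. So $\mathcal G$ acts on $\mathcal X$, and the action is free because the leaves are distinct.

Let $\mathcal V=\{(y_\varepsilon):y_\varepsilon\in\mathbb R^q,\ \sum_\varepsilon y_\varepsilon=0\}$, which also has dimension $q(2^r-1)$. Define the equivariant map

$$\Phi_1=\Big(e(\xi_\varepsilon)-2^{-r}\sum_{\varepsilon'}e(\xi_{\varepsilon'})\Big)_\varepsilon.$$

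Define $\Phi_0$ in the same way, with $e$ replaced by the projection $e_0$ onto $\mathbb R^q$.

Up to a linear isomorphism, $\Phi_0$ is $(e_0(x_\sigma))_\sigma$. By induction on $j$, it vanishes exactly when $x_\sigma=\pm\mathbf e_{q+j}$ for every string of length $j-1$. There are $2^{2^r-1}=|\mathcal G|$ such configurations, so they form one orbit.

To check regularity, let $(\dot x_\sigma)$ be a tangent vector in the kernel of $d\Phi_0$ at a zero. Then $\dot x_\sigma$ lies in the span of $\mathbf e_{q+1},\dots,\mathbf e_{q+j}$ and is orthogonal to $x_\sigma$. If the derivatives at the prefixes vanish, it is also orthogonal to the prefix vectors, and so it is zero. By induction, the kernel is trivial.

By Lemma 1, some configuration has all its leaves in one fiber of $e$. Let $\xi$ be a uniformly random leaf, and let $x_1,\dots,x_r$ be the orthonormal vectors along its path. The terms $\varepsilon_jx_j$ are martingale differences. Hence $\mathbb E\xi=0$, and $\mathbb E\xi\xi^T=\mathbb E\sum_jx_jx_j^T$ is an average of orthogonal projections of rank $r$.

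Finally, successive conditioning and the inequality $\cosh t\le\exp(t^2/2)$ give

$$\mathbb E\exp\Big(v^T\xi-\tfrac12\sum_j(v^Tx_j)^2\Big)\le1.$$

Since $\sum_j(v^Tx_j)^2\le|v|^2$, the proof is complete. ∎

### A.2 Proof of Proposition 5

We may assume that $\pi_{6k}>0$. Fix $a>\pi_k$ and $0<b<\pi_{6k}$. Choose a subspace $N$ of codimension at most $k$, and $M\succ0$ on $N$, such that

$$\operatorname{tr}M=1,\qquad\|x\|^2\le a^2x^TMx\quad\text{for }x\in N.$$

All quadratic forms below are on $N$. Put

$$\kappa=\frac{b^4}{8a^2},\qquad\gamma=\sqrt{\frac\kappa{5k}}=\frac{b^2}{a\sqrt{40k}}.$$

It suffices to show that $\beta\ge\gamma$, and then to let $a\downarrow\pi_k$ and $b\uparrow\pi_{6k}$. Suppose instead that $\beta<\gamma$.

Let $\Omega=\{x\in N:x^TMx\le1\}$. Let $\mathcal T\subset\mathbb R^k$ be a closed ball centered at zero that contains $e(\Omega)$ in its interior. For $t\in\mathcal T$, define the compact set

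$$Z_t=\{x\in\Omega:\ \|x\|\ge\gamma,\ e(x)=e(-x)=t\}.$$

We first attach to each code $t$ a quadratic inequality that holds on $Z_t$. We then build, continuously in $t$, a sphere of costly points that violate it. A fixed-point argument places one of these points in $Z_t$.

**Lemma 2.** *There is a Lipschitz family $\Lambda(t)\succeq0$, $t\in\mathcal T$, with $\operatorname{tr}\Lambda(t)=1$ and $x^T\Lambda(t)x>1$ for all $x\in Z_t$.*

*Proof.* Fix $t$ with $Z_t\ne\emptyset$. The compact set $\operatorname{conv}\{xx^T:x\in Z_t\}$ is disjoint from $\{S:S\preceq I\}$. Otherwise a finite mixture of pairs $\pm x$ from $Z_t$ would be a blind spot with expected seminorm at least $\gamma$.

Strict separation gives a symmetric $\Lambda\ne0$ with

$$\min_{x\in Z_t}x^T\Lambda x>\sup_{S\preceq I}\operatorname{tr}(\Lambda S).$$

The supremum is finite, so $\Lambda\succeq0$ and the supremum equals $\operatorname{tr}\Lambda$. Normalize the trace to one. If $Z_t$ is empty, take $\Lambda=M$.

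The set of codes at which a fixed $\Lambda$ fails is the image under $e$ of a compact set. Hence $\Lambda$ works in a neighborhood of $t$. The requirements on $\Lambda$ are convex, so a finite smooth partition of unity combines the local choices. ∎

Put $\Gamma(t)=M+\Lambda(t)$, which has trace $2$.

**Lemma 3.** *There is a Lipschitz family $W(t)\succeq0$ such that $x^TW(t)x\le5k\|x\|^2$ for all $x\in N$, and $W(t)-\kappa\Gamma(t)$ has at least $2k+1$ positive eigenvalues.*

*Proof.* We construct $4k$ finite covers of $\mathcal T$ by closed cells, one after another, and give each cell a label.

*Cells.* At each stage, take a small $\delta>0$ and finitely many rational points $p_v$ that are $\delta$-dense in $\mathcal T$. Choose weights $\theta_v\in(0,\delta^2)$ so that $1$ and all the weights chosen so far are linearly independent over $\mathbb Q$. The cell $C_v$ consists of the $t\in\mathcal T$ at which $v$ minimizes $|t-p_v|^2+\theta_v$ within its stage. It lies within distance $\sqrt2\delta$ of $p_v$. Empty cells are discarded.

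We claim that

$$\text{each }t\text{ lies in at most }i+k\text{ cells of stages }1,\dots,i.\tag{5}$$

In each stage, fix a reference cell $C_v$ containing $t$. Every other cell $C_{v'}$ of that stage containing $t$ gives an equation

$$2(p_{v'}-p_v)^Tt=|p_{v'}|^2-|p_v|^2+\theta_{v'}-\theta_v.$$

If there were more than $k$ such equations, a nontrivial rational combination would cancel their left-hand sides. Each $\theta_{v'}$ occurs in only one equation, so this would contradict the independence of the weights. This proves (5).

*Labels.* Let $K=\{w\in N:|w^Tx|\le\|x\|\text{ for all }x\in N\}$. Call a pair $(x,w)\in N\times K$ *valid at $t$* for the current stage if:

- $w'^Tx=0$ for the label $(x',w')$ of every earlier-stage cell containing $t$;
- $(w^Tx)^2>\frac{b^2}2\,x^T\Gamma(t)x$.

A valid pair exists at every $t$. By (5), the first condition defines a subspace $N'\subseteq N$ of codimension at most $6k$ in $\mathbb R^d$, so $\pi(N')>b$. The form $\frac{b^2}2\Gamma(t)$ has trace at most $b^2$ on $N'$. Hence some $x\in N'$ has $\|x\|^2>\frac{b^2}2x^T\Gamma(t)x$. Choose $w\in K$ with $w^Tx=\|x\|$.

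The pair remains valid near $t$. Indeed, $\Gamma$ is continuous, and the earlier cells are closed and finite in number, so nearby points lie in no additional ones. By the Lebesgue number lemma, we can choose the $\delta$ of the current stage so small that each cell $C_v$ has a label $(x_v,w_v)$ valid on all of $C_v$.

*The form $W$.* After $4k$ stages, set

$$W(t)=\sum_v\big(1-\operatorname{dist}(t,C_v)/\delta_0\big)^+\,w_vw_v^T,$$

where the sum runs over the cells of all stages. By (5), no $5k+1$ cells have a common point. By compactness, for small $\delta_0>0$ at most $5k$ coefficients are nonzero at any $t$. Thus $x^TW(t)x\le5k\|x\|^2$.

*Eigenvalues.* Fix $t$ and write $\Gamma=\Gamma(t)$. In each stage $i$, choose a cell containing $t$, with label $(x_i,w_i)$. Then $W(t)\succeq\sum_iw_iw_i^T$. The vectors $u_i=\Gamma^{-1/2}w_i$ satisfy

$$|u_i|^2\le w_i^TM^{-1}w_i\le a^2.$$

By validity, $\Gamma^{1/2}x_i$ is orthogonal to $u_1,\dots,u_{i-1}$, and the squared component of $u_i$ in that direction exceeds $b^2/2$. The Gram matrix of $u_1,\dots,u_{4k}$ therefore has determinant greater than $(b^2/2)^{4k}$ and trace at most $4ka^2$.

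Let $\lambda_1\ge\dots\ge\lambda_{4k}$ be its eigenvalues. The arithmetic–geometric mean inequality, applied to the first $2k$ of them, gives

$$(b^2/2)^{4k}<(2a^2)^{2k}\lambda_{2k+1}^{2k}.$$

Thus $\lambda_{2k+1}>\kappa$. It follows that $\Gamma^{-1/2}W(t)\Gamma^{-1/2}-\kappa I$ has at least $2k+1$ positive eigenvalues. So does the congruent matrix $W(t)-\kappa\Gamma$. ∎

**Lemma 4.** *There is a continuous map $x:\mathcal T\times\mathbb S^k\to N$ such that*

$$x(t,-s)=-x(t,s),\qquad x(t,s)^T\Gamma(t)\,x(t,s)=1,\qquad\|x(t,s)\|\ge\gamma.$$

*Proof.* Let $Q(t)$ be the positive part of $W(t)-\kappa\Gamma(t)$. It is Lipschitz in $t$, because taking the positive part is the Frobenius projection onto a convex cone. By Lemma 3 and compactness, its $(2k+1)$-st largest eigenvalue is bounded away from zero.

Let $Y:\mathbb R^{k+1}\to N$ be a standard Gaussian matrix. Uniformly in $(t,s)$,

$$\Pr\big(|Q(t)Ys|\le\delta\big)=O(\delta^{2k+1}).$$

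The space $\mathcal T\times\mathbb S^k$ has a $\delta$-net with $O(\delta^{-2k})$ points. Fix $r>0$. If $Y$ has operator norm at most $r$ and $Q(t)Ys$ vanishes somewhere, then $|Q(t)Ys|=O_r(\delta)$ at a point of the net. This event has probability $O_r(\delta)$. Letting $\delta\to0$ and then $r\to\infty$ shows that, almost surely, $Q(t)Ys$ never vanishes.

Fix such a $Y$. Let $x=x(t,s)$ be the positive multiple of $Q(t)Ys$ with $x^T\Gamma(t)x=1$. It is a nonzero vector in the positive spectral subspace of $W(t)-\kappa\Gamma(t)$. Hence $5k\|x\|^2\ge x^TW(t)x>\kappa$. ∎

To finish, let $\mathbb Z_2$ act on $\mathcal T\times\mathbb S^k$ and on $\mathbb R^k\times\mathbb R^k$ by negating the second factor. With $x=x(t,s)$, define

$$\Phi_0(t,s)=\big(t,\ (s_1,\dots,s_k)\big),\qquad\Phi_1(t,s)=\Big(t-\frac{e(x)+e(-x)}2,\ e(x)-e(-x)\Big).$$

Both maps are equivariant. The zeros of $\Phi_0$ are $(0,\pm\mathbf e_{k+1})$, and they are regular.

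Since $\Gamma(t)\succeq M$, the points $\pm x$ lie in $\Omega$. Thus $(e(x)+e(-x))/2$ is interior to $\mathcal T$. The first component of any convex combination of $\Phi_0$ and $\Phi_1$ is therefore nonzero for $t\in\partial\mathcal T$.

By Lemma 1, there is a pair $(t,s)$ with $e(x)=e(-x)=t$. Then $x\in Z_t$, and Lemma 2 gives

$$1<x^T\Lambda(t)x\le x^T\Gamma(t)x=1.$$

This contradiction proves that $\beta\ge\gamma$. ∎
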